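# When Is the Last Policy Good? Relapse in Agnostic System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating between model fitting and controller synthesis yields good policies on average, even when no model in the class is correct. In practice, however, one keeps the last policy. We ask whether the procedure eventually stops producing bad ones. In finite MDPs it need not: arbitrarily small model error can force *every* no-regret learner to return to a bad policy infinitely often. For linear models with quadratic costs, we prove last-iterate guarantees that assume neither convergence nor persistent excitation. If the exploration distribution covers the optimal controller, every late policy is within $O(\delta)$ of optimal under arbitrary modeling errors of size $\delta$. Otherwise, under nondegeneracy conditions, late policies are within $O(\delta)$ of the best covered controller or better, with at most one exceptional period per actuator. An example with a redundant actuator shows that some such condition is needed.

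## 1 Introduction

Ross and Bagnell (2012) showed that a simple loop, DAgger, has agnostic guarantees for model-based reinforcement learning. It plans in the current model, collects half of its new data from the resulting policy and half from an exploration distribution, and refits. Their bound applies to the best policy in the sequence and to the uniform mixture. They report that the last policy does as well in experiments, and they prove this under the assumption that the visited distributions settle down.

There is a reason to doubt the last policy. A good controller avoids the actions that made earlier controllers fail, so it collects no new evidence against them. The old evidence becomes a vanishing fraction of the dataset. A small, persistent modeling error can then outweigh it and make those actions look attractive again. We call the return to a bad policy a *relapse*. An average guarantee allows relapses to recur forever, and a relapse may be an unstable controller.

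In this work, we ask when DAgger stops relapsing on its own. We first show that no general reduction can ensure this, because the no-regret property itself can force relapses.

We then study the combination used in the helicopter experiments of Ross and Bagnell: regularized linear models, quadratic costs, and possibly a noise-free expert. Here the data may fail to excite some input directions. We show that relapses nevertheless end. The main argument has two parts. An input direction that has been learned keeps being used, so the number of well-excited directions cannot decrease. While that number is constant, least squares cannot move far from a self-confirming model and then come back.

We begin with notation and related work. We then present the negative result, the guarantees for linear models, and an example in which unstable controllers recur. All proofs are in the supplementary material.

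## 2 Background and Notation

Let $J(\pi)$ be the expected cost of a policy $\pi$, with discount $\gamma$, and let $D_\pi$ be its normalized state-action distribution. Given an exploration distribution $\nu$, iteration $t$ of DAgger computes an optimal policy $\pi_t$ for its current model. An online learner then receives the prediction loss under $\rho_t=\frac12\nu+\frac12D_{\pi_t}$. The learner is *no-regret* if its total loss after $N$ iterations exceeds that of the best fixed model by $o(N)$.

For linear models $x'=Ax+Bu$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, the cost is $x^\top Qx+|u|^2$ with $Q\succ0$. Other input costs are absorbed by changing coordinates, and a discount by scaling the model by $\sqrt\gamma$.

A gain $K$ with stable closed loop $\Phi=A+BK$ has cost $J(K)=\operatorname{tr}(SW)$. Here $W\succ0$ is fixed, and $S$ solves the first equation below:
$$S=Q+K^\top K+\Phi^\top S\Phi,\qquad K+B^\top S\Phi=0.\tag{1}$$
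A stabilizable model has a unique optimal gain. It is the stabilizing gain that also satisfies the second equation, and it is analytic in the model (Lancaster and Rodman, 1995).

We write $\|X\|$ for the operator norm, $\|X\|_V^2=\operatorname{tr}(XVX^\top)$, and $\Pi_U$ for the orthogonal projection onto $U$.

**Related Work:** Later analyses of DAgger and of hybrid reinforcement learning also bound averages over iterations (Vemula et al., 2023; Song et al., 2023). The closest last-iterate result is that of Cheng and Boots (2018) for imitation learning. They prove convergence when the losses are strongly convex and react weakly to the learner, and they show divergence otherwise. Perdomo et al. (2020) use similar conditions for repeated retraining. Our losses need not be strongly convex, and we do not require convergence. Our finite example adapts the mechanism of Nyarko (1991), in which a misspecified Bayesian agent cycles.

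In adaptive control, relapse is known as bursting (Anderson, 1985). Tsakalis (1996) showed that, without excitation, small disturbances can cause persistent bursts for a broad class of estimators. Standard remedies add excitation or a dead zone sized to the disturbance (Ioannou and Sun, 1996). The analysis of misspecified linear-quadratic control by Lee et al. (2024) likewise injects or assumes excitation. We show that data from a fixed expert can suffice.

Models that are confirmed by their own controllers were studied by Polderman (1986) and Faradonbeh et al. (2020). The expansion of the optimal gain in Lemma B.1 is the one behind the lower bound of Simchowitz and Foster (2020).

## 3 Relapse in a Simple MDP

One might hope that a well-chosen online learner always makes the last policy good. The following rules this out.

**Theorem 3.1.** *For every $\epsilon\in(0,\frac14]$ there are a three-state MDP with costs in $[0,1]$ and a convex model class with the following properties.*

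1. *Some model has $L_1$ error at most $2\epsilon$ at every state-action pair.*
2. *Let $\nu$ be the distribution of the optimal policy. For every learner that is no-regret on the $L_1$ losses, at least $\epsilon N-o(N)$ of the first $N$ policies have excess cost $\frac{\gamma}{4(1-\gamma)}$. For the KL losses, at least $\epsilon^2N/2-o(N)$ do.*

Reducing the model error thus makes relapses rarer, but no less severe. In this example a whole interval of models leaves the bad action unused. With continuous inputs and quadratic costs, leaving an input direction unused requires the model to satisfy an exact equation. The next section exploits this.

## 4 Last-Iterate Guarantees for Linear Models

Fix a nominal system $(A,B)$, on which $J$ is evaluated. We say that $\nu$ *covers* a gain $K$ if every vector $(x,Kx)$ lies in the span of the support of $\nu$. We assume that $\nu$ covers a stabilizing gain $K'$, which we call the expert.

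Use the coordinates $z=(x,u-K'x)\in\mathbb R^p$, where $p=n+m$. A model is a matrix $\Theta=[F\ \hat B]$ that predicts $\Theta z$, and the nominal model is $\Theta_\star=[A+BK'\ \ B]$. The support of $\nu$ spans $\mathbb R^n\oplus U_0$ for some $U_0\subseteq\mathbb R^m$. A noise-free expert has $U_0=\{0\}$, so its data carry no information about the block $B$.

Observed next states are
$$y=\Theta_\star z+r+w,\qquad |r|\le\delta .$$
The residual $r$ is otherwise arbitrary. It may depend on $z$, on hidden state, and on the whole history. We make two assumptions on the sampling.

- Recorded pairs satisfy $|z|\le b$. Given the past and $z$, the noise $w$ is centered and $b$-sub-Gaussian.
- For each $\kappa$ there is $\sigma>0$ such that running any gain of norm at most $\kappa$ gives $\mathbb E[xx^\top\mid\text{past}]\succeq\sigma I$.

The bound on $z$ corresponds to stopping training trajectories that stray too far. The second assumption concerns states only, and requires no excitation of the inputs.

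Let the class $\mathcal T$ be compact and convex, with $\Theta_\star$ in its interior.

> **Algorithm 1: DAgger with linear models**
>
> **Input:** $\nu$, an initial model $\Theta_1\in\mathcal T$, a regularizer $V_0\succ0$.
>
> For $t=1,2,\dots$:
> 1. Let $\Theta_t$ minimize $L_t(\Theta)=\lambda_t\|\Theta-\Theta_1\|_{V_0}^2+\sum_{i<t}\ell_i(\Theta)$ over $\mathcal T$.
> 2. Let $K_t$ be the optimal gain of $\Theta_t$, or $K'$ if $\Theta_t$ is not stabilizable.
> 3. Obtain the loss $\ell_t$ from $\rho_t$, the even mixture of $\nu$ and the data distribution of $K_t$.

The *exact* version uses $\ell_t(\Theta)=\mathbb E_{\rho_t}|y-\Theta z|^2$ and $\lambda_t=1$. The *sampled* version uses the squared error on one transition and $\lambda_t=\sqrt t$, the regularization schedule of the helicopter experiments. Neither version knows $\delta$.

### 4.1 Analysis

The results hold for both versions, almost surely in the sampled one. Constants $C$ and $\delta_0$ depend on the data above, but not on $\delta$ or on the residuals. We begin with a good exploration distribution.

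**Theorem 4.1.** *Suppose $A$ is invertible and $\nu$ covers the optimal gain $K_\star$. For $0<\delta\le\delta_0$ and every sufficiently large $N$,*
$$J(K_N)\le J(K_\star)+C\delta .$$
*If $U_0\ne\mathbb R^m$, the order $\delta$ is attained in the exact version for some initial model and residuals.*

When $\nu$ does not cover $K_\star$, wrong models can explain all the data they generate. Call a model *self-confirming* if it agrees with $\Theta_\star$ on the support of $\nu$ and on all pairs generated by its own optimal gain.

For a subspace $U\supseteq U_0$, let $K_U$ be the best gain whose difference from $K'$ has range in $U$. It overrides the expert only along the input directions in $U$. In particular, $K_{U_0}$ is the best covered gain. We use two conditions.

- **(C1)** $A+B(I-\Pi_U)K'$ is invertible for every $U\supseteq U_0$.
- **(C2)** Each extra direction helps: $J(K_U)<J(K_{U'})$ whenever $U_0\subseteq U'\subsetneq U$.

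Condition (C1) holds if $A$ is invertible and $\|K'A^{-1}B\|<1$, as for a continuous-time plant sampled quickly.

**Lemma 4.1.** *Under (C1), each $U\supseteq U_0$ has exactly one model $\Theta_U$ that agrees with $\Theta_\star$ on $\mathbb R^n\oplus U$ and has optimal gain $K_U$. These are all the self-confirming models. They form a compact set, and their closed loops are invertible. Under (C2) as well,*
$$\ker(\Theta_U-\Theta_\star)=\mathbb R^n\oplus U,\qquad U=U_0+\operatorname{range}(K_U-K').$$

So a self-confirming model uses every direction that it has right. This leads to our main result.

**Theorem 4.2.** *Assume (C1) and (C2), and let $\mathcal T$ contain every $\Theta_U$ in its interior. Let $0<\delta\le\delta_0$. For every sufficiently large $N$ outside at most $m-\dim U_0$ intervals of the form $[\tau,8\tau]$, there is a subspace $U\supseteq U_0$ with $\|\Theta_N-\Theta_U\|\le C\delta$. In particular,*
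$$\limsup_{N\to\infty}J(K_N)\le\min_{K\text{ covered by }\nu}J(K)+C\delta .$$

The subspace $U$ may vary with $N$. In the exact version, the threshold for "sufficiently large" does not depend on the residuals, although the exceptional intervals may.

Condition (C2) is typical when there are many more states than inputs.

**Lemma 4.2.** *Fix $K'$ and $U_0$, and let $n\ge\lfloor(m+1)^2/4\rfloor$. Among the systems that are stabilized by $K'$ and satisfy (C1), Lebesgue-almost every one satisfies (C2).*

For four inputs, six states suffice. The helicopter has twenty-one. With a single input, either $\nu$ covers $K_\star$ or (C2) holds, which gives the following.

**Corollary 4.1.** *If $m=1$, the matrices $A$ and $A+BK'$ are invertible, and $\mathcal T$ is a sufficiently large ball, then the bound on $\limsup J(K_N)$ in Theorem 4.2 holds, however suboptimal the expert is.*

## 5 Discussion

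These guarantees cannot follow from the no-regret property alone, by Theorem 3.1. Our proofs use the fact that the learner refits on all past data, together with the way the optimal gain responds to the model.

The exploration data have a further role here, beyond covering the comparator. They keep the model accurate on one stabilizing controller, which bounds the planner's gains and confines the self-confirming models to the family $\Theta_U$. This needs the continued mixing of DAgger. Our argument does not apply when the expert is used only at the start, as in Abbeel and Ng (2005).

The results are asymptotic, and some constants come from compactness. They need a uniform bound on the residual, which is stronger than small average error. Conditions (C1) and (C2) are sufficient, and we do not classify all the systems that violate them.

## 6 An Example with a Redundant Actuator

We now show that (C2) cannot be dropped. Take one state and two inputs, with
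$$A=\tfrac12,\qquad B=(10,\,0),\qquad Q=1,\qquad K'=0 .$$
The expert is noise-free, recorded states are $\pm1$, and $\mathcal T$ is a large ball. Condition (C1) holds. Condition (C2) fails because the second input adds nothing to the first.

**Theorem 6.1.** *There is a regularizer $V_0$ such that, for every $\delta>0$, some time-varying residuals of size at most $\delta$ make the exact version of Algorithm 1 output a gain with $A+BK_N\le-1.9$ infinitely often. This holds even when it starts from $\Theta_1=\Theta_\star$.*

The self-confirming values of $\hat B$ form the circle with diameter from $0$ to $B$. Small residuals walk the estimate along this circle to the origin, where neither input is believed to work. The learner then rediscovers the first input. For a while it underestimates the effect of that input tenfold, and it overcorrects.

## 7 Conclusion

We asked whether iterated system identification eventually stops returning bad policies. In general it does not, whichever no-regret learner is used. With linear models and quadratic costs it does under the conditions of Theorems 4.1 and 4.2, without injected noise or knowledge of the modeling error. To our knowledge, these are the first last-iterate guarantees for this procedure under misspecification that assume neither convergence nor excitation of all inputs.

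# Supplementary Material

In Sections B–E, positive constants $c$ and $C$ may change from line to line. They never depend on $\delta$, on time, or on the residuals. We take $\delta$ small in terms of them.

Write $\tilde\Theta=\Theta-\Theta_\star$, and let $P_\nu$ project onto $\mathbb R^n\oplus U_0$. For a model with optimal gain $K$, set
$$Z(\Theta)=\left[\begin{pmatrix}I\\K-K'\end{pmatrix}\ \ P_\nu\right].$$
Its range is the subspace excited when DAgger plans with $\Theta$. The model is self-confirming exactly when $\tilde\Theta Z(\Theta)=0$.

Let $\mathcal T'$ consist of the models in $\mathcal T$ whose block $F$ lies in a fixed closed ball of stable matrices around $A+BK'$. On this compact convex set, $Z$ is smooth, bounded and Lipschitz.

## A Proof of Theorem 3.1

The start state has cost 0 and two actions, *safe* and *risky*. Each leads to one of two absorbing states, with costs 0 and 1. The costly state is reached with probability $\frac12$ under safe and $\frac34$ under risky. So risky has excess cost $\gamma/(4(1-\gamma))$.

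Model $\theta\in[0,1]$ is exact at the absorbing states. It predicts the two probabilities as $\frac12+\epsilon\theta$ and $\frac14+\frac\theta2$. Model $1$ has $L_1$ error at most $2\epsilon$ everywhere.

Divide all losses by $1-\gamma$, the mass of the start state. Let $\kappa=\epsilon$ for the $L_1$ loss and $\kappa=\epsilon^2/2$ for the KL loss.

- If the planner chooses safe, then $\theta\ge\frac12$ and $\rho_t=\nu$. The learner loses at least $\kappa$, by Pinsker's inequality in the KL case. Model $0$ loses nothing.
- If it chooses risky, the learner's loss is nonnegative. Model $0$ loses $\frac12$ in $L_1$ and $\frac14\log3<\frac12$ in KL.

With $R$ risky iterations, the regret is therefore at least $\kappa(N-R)-R/2\ge\kappa N-R$. Hence $R\ge\kappa N-o(N)$. ∎

## B Self-Confirming Models

**Proof of Lemma 4.1.** Optimizing over corrections in $U$ is a stabilizable linear-quadratic problem with positive definite cost. Its solution $(K_U,S_U,\Phi_U)$ is unique, and is smooth in $U$ for each fixed dimension. It satisfies
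$$\Pi_UG_U=0,\qquad G_U:=K_U+B^\top S_U\Phi_U .$$
Together with $(I-\Pi_U)(K_U-K')=0$, this gives
$$(I+B\Pi_UB^\top S_U)\Phi_U=A+B(I-\Pi_U)K' .\tag{2}$$
So $\Phi_U$ is invertible by (C1).

A model that agrees with $\Theta_\star$ on $\mathbb R^n\oplus U$ assigns $K_U$ the same $\Phi_U$ and $S_U$. By (1), $K_U$ is optimal for it exactly when
$$(\hat B-B)^\top=-G_U\Phi_U^{-1}S_U^{-1}.$$
This $\hat B-B$ vanishes on $U$, so the formula defines the unique $\Theta_U$. Compactness follows from that of the Grassmannians.

Now let $\Theta$ be self-confirming, with gain $K$. Put $U^+=\ker(\hat B-B)$ and $U^-=U_0+\operatorname{range}(K-K')$, so that $U^-\subseteq U^+$. The model is exact for all corrections in $U^+$. Hence $K=K_{U^+}=K_{U^-}$ and $\Theta=\Theta_{U^+}$. Under (C2), $U^-=U^+$. When $\Theta=\Theta_U$, the subspace $U$ lies between these two, so all three coincide. ∎

**Proof of Lemma 4.2.** Fix $A+BK'$. Then $K_U$, $S_U$ and $\Phi_U$ depend on $B$ only through $B\Pi_U$.

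If (C2) fails, two nested subspaces share an optimal gain. So there are a subspace $U$ of some dimension $k<m$ and a unit vector $a\perp U$ with $a^\top G_U=0$. That is,
$$Ba=-S_U^{-1}\Phi_U^{-\top}K_U^\top a .$$
Thus $B$ is a smooth function of $U$, $a$ and the restriction of $B$ to $a^\perp$. These range over a manifold of dimension at most
$$k(m-k)+(m-k-1)+n(m-1).$$
This is less than $nm$, since $(k+1)(m-k)\le\lfloor(m+1)^2/4\rfloor\le n$. The exceptional $B$ form a null set, and Fubini's theorem finishes the proof. ∎

The next lemma says that the difference between two models shows up in the data of their controllers.

**Lemma B.1.** *Let $\bar\Theta$ range over a compact subset of $\mathcal T'$ on which the optimal closed loop is invertible. For $\Theta\in\mathcal T'$, put $M=\Theta-\bar\Theta$, $d=\|M\|$, $Z=Z(\Theta)$ and $\bar Z=Z(\bar\Theta)$. Then*
$$d^2\le C\big(\|M(Z-\bar Z)\|+d\|M\bar Z\|\big).\tag{3}$$
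*Consequently, for every orthogonal projection $P$,*
$$d\le C\big(\|M(I-P)\|+\|P\bar Z\|+\|PZ\|\big).\tag{4}$$

*Proof.* Write $M=[M_F\ M_B]$, and let $\bar B,\bar K,S,\Phi$ belong to $\bar\Theta$. Differentiate (1) in the direction $M$. The terms containing $\dot K$ cancel in the first equation, so $\dot S=O(\|M\bar Z\|)$. The second equation then gives
$$K-\bar K=-H^{-1}M_B^\top S\Phi+O(\|M\bar Z\|+d^2),\qquad H=I+\bar B^\top S\bar B .\tag{5}$$
Multiply on the left by $M_B$. Since $\|M_B(K-\bar K)\|=\|M(Z-\bar Z)\|$ and $S\Phi$ is invertible,
$$\|M_B\|^2\le C\big(\|M(Z-\bar Z)\|+d\|M\bar Z\|+d^3\big).$$
Also $\|M_F\|^2\le d\|M\bar Z\|$. This proves (3) when $d$ is below a constant.

For larger $d$, by compactness it suffices to show that $MZ=M\bar Z=0$ forces $M=0$. In that case each of the two gains has the same cost in both models. Uniqueness gives $K=\bar K$. Then (1) gives $M_B^\top S\Phi=0$, so $M_B=0$. Finally, $M\bar Z=0$ gives $M_F=0$.

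For (4), split $M=M(I-P)+MP$ in (3), and use $\|Z-\bar Z\|\le Cd$ and $d\le C$. ∎

## C Least Squares over Time Windows

Let $\mathbb E_i$ be the expectation over a transition of iteration $i$, given the past. Define
$$\Gamma_i=\mathbb E_i[zz^\top],\qquad\bar\ell_i(\Theta)=\mathbb E_i|\tilde\Theta z-r|^2,\qquad\operatorname{err}(s,t)=\delta^2(t-s+\lambda_s).$$
Let $V_t$ be the matrix of the quadratic part of $L_t$. It is nondecreasing, and $V_t\succeq c\lambda_tI$. For $\Theta\in\mathcal T$, convexity gives
$$R_t(\Theta):=L_t(\Theta)-L_t(\Theta_t)\ge\|\Theta-\Theta_t\|_{V_t}^2,$$
with equality if $\Theta_t$ is interior.

**Lemma C.1.** *Almost surely, the following hold for all sufficiently large $s$ and all $t>s$. Sums run over $s\le i<t$.*

*(a) Up to an additive constant, $L_t-L_s-\sum\bar\ell_i$ is a quadratic polynomial whose coefficients are at most $C\operatorname{err}(s,t)$ in absolute value.*

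*(b) For all $\Theta\in\mathcal T$,*
$$R_t(\Theta)\le R_s(\Theta)+\sum\big[\bar\ell_i(\Theta)-c\,\bar\ell_i(\Theta_i)\big]+C\operatorname{err}(s,t).$$

*Proof.* In the exact version, the polynomial in (a) is zero. In the sampled version, its coefficients are sums of sub-Gaussian martingale differences, plus $O((t-s)/\sqrt s)$ from the regularizer. Such a sum exceeds $\operatorname{err}(s,t)$ with probability at most $2\exp(-c\delta^4(t-s+\sqrt s))$. This is summable over $s$ and $t$, so Borel–Cantelli gives (a). The same bound holds when the $i$th increment is evaluated at the predictable point $\Theta_i$.

For (b), put $h_i=L_{i+1}-L_i$. The be-the-leader inequality (Kalai and Vempala, 2005) gives
$$L_t(\Theta_t)-L_s(\Theta_s)\ge\sum h_i(\Theta_{i+1}).$$
The optimality conditions at $\Theta_i$ and $\Theta_{i+1}$ give
$$\|\Theta_{i+1}-\Theta_i\|\le C\|\nabla h_i(\Theta_{i+1})\|/\lambda_i .$$
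In the exact version this is at most $C\bar\ell_i(\Theta_{i+1})^{1/2}$, so $\bar\ell_i(\Theta_{i+1})\ge c\,\bar\ell_i(\Theta_i)$. In the sampled version, $|w_i|^2=O(\log i)$ almost surely, so $h_i(\Theta_{i+1})-h_i(\Theta_i)=O(\log i/\sqrt i)$. This is eventually below $\delta^2$, and the martingale bounds give (b). ∎

Apply (b) with $\Theta=\Theta_\star$ and $s$ fixed. Since $\bar\ell_i(\Theta_\star)\le\delta^2$, all large $t$ satisfy
$$\|\tilde\Theta_t\|_{V_t}^2+\sum_{i<t}\bar\ell_i(\Theta_i)\le C\delta^2t.\tag{6}$$
By (a), $V_t\succeq ctP_\nu-C\delta^2tI$. So for bounded $X$,
$$\|X\|_{V_t}^2\le C\delta^2t\quad\Longrightarrow\quad\|XP_\nu\|\le C\delta .\tag{7}$$
In particular, $\Theta_t\in\mathcal T'$ for large $t$, and the gains are bounded. With $Z_i=Z(\Theta_i)$, the sampling assumptions then give
$$cZ_iZ_i^\top\preceq\Gamma_i\preceq CZ_iZ_i^\top,\qquad c\|\tilde\Theta Z_i\|^2-\delta^2\le\bar\ell_i(\Theta)\le C\|\tilde\Theta Z_i\|^2+2\delta^2 .\tag{8}$$
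All times below are at least $t_1$, a time after which these facts hold.

Let $\mu_1(t)\ge\dots\ge\mu_p(t)$ be the eigenvalues of $V_t$. Fix an eigenbasis for each $t$, and let $P_k(t)$ project onto eigenvectors $k+1,\dots,p$.

Given a reference model $\bar\Theta$, put $d_i=\|\Theta_i-\bar\Theta\|$. Call a time interval *$(k,\epsilon)$-pinned* if
$$\|(\Theta_i-\bar\Theta)(I-P_k(s))\|\le\epsilon\quad\text{for all }s\le i\text{ in the interval}.$$
Every interval is $(0,\epsilon)$-pinned. On a $(p,\epsilon)$-pinned interval, $d_i\le\epsilon$ throughout. Both main proofs raise $k$ one step at a time, using
$$V_i\succeq V_{s'}\succeq\mu_{k+1}(s)\,(I-P_{k+1}(s'))\qquad(s\le s'\le i).\tag{9}$$

## D Proof of Theorem 4.1

We may take $K'=K_\star$. Let $\bar\Theta=\Theta_\star$, whose closed loop is invertible by (2) with $U=\mathbb R^m$. The columns of $\bar Z$ lie in the range of $P_\nu$. So (3) gives $d_i^2\le C\|\tilde\Theta_iZ_i\|$, and by (8),
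$$\bar\ell_i(\Theta_i)\ge cd_i^4-\delta^2 .$$
By (6), some time in $[N/2,N]$ has $d_i\le C\sqrt\delta$.

Suppose $[a,N]$ is $(k,\epsilon)$-pinned, with $k<p$, $d_a\le\epsilon$ and $\sqrt\delta\le\epsilon\le C\sqrt\delta$. We have just seen that this is possible for $k=0$. Let $\eta=\Lambda\epsilon$ for a large constant $\Lambda$, and let $s$ be the last time in $[a,N]$ with $d_s\le\eta$. Set
$$\Theta^\circ=\Theta_\star+\tilde\Theta_s(I-P_k(s)),\qquad\mu=\mu_{k+1}(s).$$
Both $\Theta_s$ and $\Theta^\circ$ are interior, so
$$R_s(\Theta^\circ)=\|\tilde\Theta_sP_k(s)\|_{V_s}^2\le C\eta^2\mu .$$

We have $\|\tilde\Theta^\circ\|\le\epsilon$ and $\|\tilde\Theta^\circ\|_{V_s}\le\|\tilde\Theta_s\|_{V_s}$. By (6) and (7), $\|\tilde\Theta^\circ\bar Z\|\le C\delta$. Hence $\|\tilde\Theta^\circ Z_l\|\le C(\delta+\epsilon d_l)$ for each $l$.

Apply Lemma C.1(b) to $\Theta^\circ$. Including its share of the error term, iteration $l$ contributes at most
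$$C\delta^2+C\epsilon^2d_l^2-cd_l^4 .$$
For $l>s$ this is negative once $\Lambda$ is large, because $d_l>\Lambda\epsilon$. For $l=s$ it is at most $C\epsilon^4$. Since $\mu\ge c\lambda_s\ge c$, every $i\in[s,N]$ satisfies
$$\|\Theta_i-\Theta^\circ\|_{V_i}^2\le C(\eta^2\mu+\epsilon^4+\delta^2\lambda_s)\le C\eta^2\mu .$$
By (9), $[s,N]$ is $(k+1,C\epsilon)$-pinned, and $d_s\le C\epsilon$.

After $p$ steps we obtain $d_N\le C\sqrt\delta$. The cost $J$ is smooth and minimized at $K_\star$, so $J(K_N)-J(K_\star)\le Cd_N^2\le C\delta$.

For tightness, choose $\Theta_1$ with $\tilde\Theta_1P_\nu=0$ and $\|\tilde\Theta_1\|=c\sqrt\delta$. By (5), $\|K_1-K_\star\|$ has order $\sqrt\delta$. The residual $r=\tilde\Theta_1z$ is then at most $\delta$ on the data, and it keeps the model at $\Theta_1$ forever. Since $J$ grows quadratically around $K_\star$, the excess cost has order $\delta$. ∎

## E Proof of Theorem 4.2

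**Step 1: excitation persists.** We claim that there are constants $C_1$ and $c_1$ such that, for every $j$,
$$\mu_j(s)\ge C_1\delta^2s\quad\Longrightarrow\quad\mu_j(2s)\ge2c_1s .\tag{10}$$
Write $\sigma_j$ for the $j$th largest singular value. On $\mathcal T'$, consider the continuous function
$$\|\tilde\Theta Z(\Theta)\|+\min_{\dim E=j}\|\tilde\Theta\Pi_E\|+\sigma_j(Z(\Theta)).$$
If the first two terms vanish, Lemma 4.1 gives $\operatorname{rank}Z(\Theta)\ge j$. So the function has a positive minimum.

Assume the hypothesis of (10). By (6), the second term is at most $C/\sqrt{C_1}$ at every $\Theta_i$ with $s\le i<2s$. By (6) and (8), the first term is at most $C\delta$ for at least half of these $i$. For large $C_1$, those $i$ have $\sigma_j(Z_i)\ge c$.

The projection $P=P_{j-1}(2s)$ has rank $p-j+1$, so those $i$ also have $\|PZ_i\|\ge c$. Lemma C.1(a) and (8) now give
$$p\,\mu_j(2s)\ge\operatorname{tr}(PV_{2s})\ge(c-C\delta^2)s,$$
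which proves (10).

Since $C_1\delta^2\le c_1$, we can iterate (10). Let $\tau_j\le\infty$ be the first time from $t_1$ on at which its hypothesis holds. Then
$$\mu_j(t)<C_1\delta^2t\quad(t<\tau_j),\qquad\qquad\mu_j(t)\ge c_1t/2\quad(t\ge2\tau_j).$$
The exploration data give $\tau_j=t_1$ for $j\le n+\dim U_0$.

Fix $N>4t_1$ outside the remaining intervals $[\tau_j/2,4\tau_j]$. There is then a single $j$ such that, throughout $[N/2,2N]$, the first $j$ eigenvalues are at least $cN$ and the others are at most $C\delta^2N$.

**Step 2: most models in the window are near one $\Theta_U$.** Let $P=P_j(2N)$, and let $i\in[N/2,2N]$. From $cN(I-P_j(i))\preceq V_i\preceq V_{2N}$ we get $\|P(I-P_j(i))\|\le C\delta$. The two projections have equal rank, so $\|P-P_j(i)\|\le C\delta$.

Lemma C.1(a) and (8) also give
$$\sum_{N/2\le i<2N}\|PZ_i\|^2\le C\delta^2N .$$
In particular, $\|PP_\nu\|\le C\delta$. The image of the range of $P$ under $I-P_\nu$ has the form $0\oplus U^\perp$ with $U\supseteq U_0$. The projection $\bar P$ onto this image is within $C\delta$ of $P$.

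Take $\bar\Theta=\Theta_U$. By Lemma 4.1, $\bar P\bar Z=0$ and $(\bar\Theta-\Theta_\star)(I-\bar P)=0$. By the same lemma and compactness, $\bar\Theta-\Theta_\star$ has singular values at least $c$ on the range of $\bar P$. From (6), throughout the window,
$$\|P_j(i)-\bar P\|\le C\delta,\qquad\|\tilde\Theta_i(I-\bar P)\|\le C\delta .\tag{11}$$
So the window is $(j,C\delta)$-pinned. By (4), $d_i\le C(\delta+\|\bar PZ_i\|)$, and hence $\sum_{N/2\le i<2N}d_i^2\le C\delta^2N$.

It follows that $N$ lies in a subinterval whose two endpoints have $d_i\le C\delta$. Let $D$ be the maximum of $d_i$ on this subinterval, attained at time $i^*$. It remains to show that $D\le C\delta$.

**Step 3: an excursion that returns gathers little data.** Suppose a smaller interval around $i^*$ is $(k,\epsilon)$-pinned and has $d_i\le\epsilon$ at both endpoints. Assume that $j\le k<p$, that $\epsilon\ge\delta$, and that $\epsilon/D$ is below a small constant.

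Put $\eta=\Lambda\epsilon<D$ for a large constant $\Lambda$. Let $s$ be the last time before $i^*$, and $t$ the first time after it, with $d_i\le\eta$. Define
$$T=t-s,\qquad\Sigma=\sum_{s\le i<t}d_i^2\ge\eta^2T/2,\qquad P=P_k(s),\qquad\mu=\mu_{k+1}(s),\qquad\xi_i=\|PZ_i\| .$$
Then $c\lambda_s\le\mu\le C\delta^2N$. By (11), $\|P(I-\bar P)\|\le C\delta$, and so $\|P\bar Z\|\le C\delta$.

Inequality (4) and the Lipschitz property give $d_i\le C(\epsilon+\xi_i)$ and $\xi_i\le C(\delta+d_i)$. Therefore
$$\sum\xi_i^2\ge(c-C\Lambda^{-2})\Sigma,\qquad\delta\sum\xi_i\le C\Lambda^{-1}\Sigma,\qquad\operatorname{err}(s,t)\le2\Lambda^{-2}\Sigma+C\delta^2\mu .\tag{12}$$

As $\eta$ is small, $\Theta_s$ and $\Theta_t$ are interior. So $\nabla L_s(\Theta_s)=\nabla L_t(\Theta_t)=0$. With $\Gamma=\sum\Gamma_i$, Lemma C.1(a) gives
$$(\Theta_t-\Theta_s)V_s+\tilde\Theta_t\Gamma=\sum\mathbb E_i[rz^\top]+O(\operatorname{err}(s,t)).$$
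Multiplying on the right by $P$ yields
$$\|\tilde\Theta_t\Gamma P\|\le2\eta\mu+C\delta\sum\xi_i+C\operatorname{err}(s,t).$$

Because $d_t\le\eta$, the matrix $\tilde\Theta_t$ has singular values at least $c$ on the range of $\bar P$. With (11), every vector $q$ therefore satisfies
$$|Pq|\le|\bar Pq|+C\delta|q|\le C|\tilde\Theta_tq|+C\delta|q| .$$
Apply this to the columns of $\Gamma P$, and note that $\|\Gamma P\|\le C\sum\xi_i$. We obtain
$$c\sum\xi_i^2\le\|P\Gamma P\|\le C\Big(\eta\mu+\delta\sum\xi_i+\operatorname{err}(s,t)\Big).$$
For large $\Lambda$, (12) then gives
$$\Sigma+\operatorname{err}(s,t)\le C\eta\mu,\qquad T\le C\mu/\eta\le C\delta N .\tag{13}$$

**Step 4: one more direction is pinned.** For $i\in(s,t]$, let $M=\Theta_i-\Theta_s$, so that $\|M\|\le2D$. Since $L_i(\Theta_i)\le L_i(\Theta_s)$ and $\nabla L_s(\Theta_s)=0$,
$$\|M\|_{V_i}^2\le-\langle\nabla L_i(\Theta_s),M\rangle\le C\sum_{s\le l<t}\bar\ell_l(\Theta_s)^{1/2}\|MZ_l\|+CD\operatorname{err}(s,t).$$
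By (11), $\|\tilde\Theta_s\bar Z\|\le C\delta$, so $\bar\ell_l(\Theta_s)^{1/2}\le C(\delta+d_l)$. Splitting $M$ along $P_j(s)$ and its complement gives
$$\|MZ_l\|\le C\|M\|_{V_i}/\sqrt N+CD(\delta+d_l).$$
By Cauchy–Schwarz,
$$\|M\|_{V_i}^2\le C\sqrt{T\Sigma/N}\,\|M\|_{V_i}+CD\big(\Sigma+\operatorname{err}(s,t)\big).$$
With (13) and $\delta\le D$, this gives $\|M\|_{V_i}^2\le CD\eta\mu$. By (9), the interval $[s,t]$ is $(k+1,\epsilon')$-pinned with $\epsilon'=C\sqrt{D\epsilon}$. Its endpoints have $d_i\le\epsilon'$.

Start from $(j,C\delta)$ and repeat Steps 3 and 4. Each repetition replaces the ratio $\epsilon/D$ by $C\sqrt{\epsilon/D}$, and there are at most $m$ repetitions. If $\delta/D$ were below a sufficiently small constant, all these ratios would stay small. We would reach $k=p$ with $D=d_{i^*}\le\epsilon<D$, a contradiction.

Thus $\|\Theta_N-\Theta_U\|\le D\le C\delta$. The gains $K_U$ form a compact set of stabilizing gains, so
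$$J(K_N)\le J(K_U)+C\delta\le J(K_{U_0})+C\delta .\qquad∎$$

## F Proof of Theorem 6.1

We may assume $\delta\le0.01$. Write the model as $(\alpha,\beta)$ with $\beta\in\mathbb R^2$. We will keep $|\alpha-\frac12|<\delta/2$ and $|\beta|\le11$. The optimal gain is then $-g\beta$, where
$$g=\frac{\alpha S}{1+S|\beta|^2},\qquad\frac{\alpha}{1+|\beta|^2}\le g<1 .$$

Double the objective, so that each iteration adds $zz^\top$ to $V$ for both $z=(1,0)$ and $z=(1,-g\beta)$. Use residuals proportional to $x$, with separate coefficients for the two data sources. The update is then
$$V_{t+1}\begin{pmatrix}\Delta\alpha\\\Delta\beta\end{pmatrix}=\begin{pmatrix}\iota-\varphi\\\varphi g\beta\end{pmatrix}.$$
The residuals can produce any $|\iota|\le\delta/2$ and any $|\varphi-\varphi_0|\le\delta/2$, where $\varphi_0=g\,\beta\cdot(B-\beta)$.

Let $\Omega=\{\beta\ne0:|\beta\cdot(B-\beta)|<\delta/4\}$. This is a neighborhood of the circle with diameter $[0,B]$, with the origin removed. In $\Omega$, every $|\varphi|\le\delta/4$ is available.

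Let $M$ be the input block of $V_{t+1}$, and $h$ its state-input block. The choice $\iota=\varphi+h\cdot\Delta\beta$ holds $\alpha$ fixed and gives $\Delta\beta=\varphi gM^{-1}\beta$.

Let $e=\beta/|\beta|$, and let $f$ be its counterclockwise normal. Call the learner *ready* if $\beta\in\Omega$ and $M_{ef}:=e^\top Mf<0$. Choose $V_0$ so that $V_1\succeq10^4I$ and the learner starts ready.

Each move below begins by waiting $T$ iterations with $\iota=\varphi=0$. Waiting changes neither the model nor $M_{ef}$, $M_{ff}$ and $h\cdot f$. It makes $M_{ee}$ of order $T$, so the top eigenvector of $M$ lies clockwise of $\beta$ by an angle $O(1/T)$. Constants now depend on $\delta$, on the target and on the situation before waiting, but not on $T$.

**Inward move.** *A ready learner can be moved along any inward radial segment in $\Omega$, with arbitrarily small error, and left ready.*

Hold $\alpha$ fixed, and choose $\varphi<0$ so that $|\Delta\beta|=c/t$. This is admissible for small $c$, because $\|V_t\|=O(t)$. Each step shrinks $\beta$ and turns it toward the top eigenvector of $M$, without crossing it. Each update of $M$ turns that eigenvector toward $\beta$, also without crossing.

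The learner therefore stays ready, and $\beta$ turns by $O(1/T)$ in total. Since $\sum c/t=\infty$, the target radius is reached.

**Sideways move.** *A ready learner can be moved along a segment in direction $f$, with arbitrarily small error, and left ready. This holds provided the segment ends in $\Omega$ and each of its points lies in $\Omega$ or inside the circle. The steps have length at most $0.03$.*

Freeze the frame $(e,f)$, and write $\beta=\varrho e+sf$. First hold $\alpha$ fixed and use a small constant $\varphi>0$. While fewer than $\sqrt T$ steps have been taken and the values of $s$ sum to at most 1, the entries $M_{ef}$, $M_{ff}$ and $h\cdot f$ stay bounded. Also $M_{ef}\le-c+C\sqrt T\,s$. Inverting $M$ gives
$$\Delta s=\varphi g\,\frac{M_{ee}s-M_{ef}\varrho}{\det M}\asymp\varphi\Big(s+\frac1T\Big),\qquad\Delta\varrho=O(\varphi/T).$$
Hence $\iota=O(\varphi)$ is admissible. In $O(\log T)$ steps, $s$ reaches a small constant $\omega$. The values of $s$ sum to $O(\omega/\varphi)$, which is at most 1 for small $\omega$.

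Now set $\iota=0$. Use a small positive $\varphi$ in $\Omega$, and $\varphi=\varphi_0\ge c$ outside it. Over any bounded number of steps, $V^{-1}=ff^\top/M_{ff}+O(1/T)$. So, up to $O(1/T)$, only $s$ changes, and $\Delta s=\varphi gs/M_{ff}$.

Since $M_{ff}$ grows at most linearly, the target is reached in a number of steps bounded independently of $T$. Outside $\Omega$, $\varphi_0$ is at most $25$, and at most ten times the distance to the circle. With $M_{ff}\ge10^4$, such steps have length at most $0.03$ and never cross the circle.

At the end, the top eigenvector of $M$ is still $e+O(1/T)$, so the learner is ready. The change in $\alpha$ is $O(1/T)$.

**The cycle.** Let $\rho=\delta/50$. Start from $B$, or from near the point of the circle close to $B$ that has second coordinate $-\rho$. Follow this counterclockwise path:

1. Move at constant radius until the upper semicircle is reached.
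2. Move along that semicircle down to radius $\rho$.
3. Move at radius $\rho$ to the point $(0,-\rho)$.

The path lies in $\Omega$ and its radius never increases. Finitely many short sideways and inward moves can therefore track it as closely as we like.

At $(0,-\rho)$ the direction $f$ is $(1,0)$. One sideways move carries the estimate across the disc, back to the starting region. Some iterate along the way has $\beta_1\in[0.9,1.1]$. There $g\beta_1\ge0.24$, so
$$A+BK=\tfrac12-10g\beta_1\le-1.9 .$$
Repeat the cycle forever, with waiting times so long that the changes in $\alpha$ sum to less than $\delta/2$. ∎
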